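# Optimal Lyapunov Stopping Ranks for Large Random Stable Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many quadratic programs Adjé's Lyapunov method needs to find the largest norm reached by a large random stable system, when the Lyapunov matrix is chosen optimally. The system matrix is $\gamma G$, where $G$ is a normalized Gaussian matrix whose dimension tends to infinity, and we write $T=(1-\gamma^2)^{-1}$. The optimized method stops exactly at the maximizer for the simplex of Adjé's benchmarks. For all but countably many $\gamma$, it also does so for polytopes of bounded dimension containing a most amplified initial condition. For the standard simplex, the maximum occurs at time zero, yet the optimized method needs $(1+o(1))\,T\ln\ln T$ programs as $\gamma\to1$. On both simplices, the usual solution of the Lyapunov equation needs a number of order $T^2\ln T$. For arbitrary polytopes, we give an explicit Lyapunov matrix with condition number at most $100T$, which is optimal up to the constant. As a by-product, the Crouzeix constant of $G$ tends to $\sqrt2$.

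## 1 Introduction

In this paper, we study the cost of maximizing the squared norm over the reachable values of a stable linear system. Adjé [1] reduces this problem to finitely many quadratic programs, one for each time step. Every solution $P$ of the discrete Lyapunov inequality supplies a rank at which the search may stop, and he proposes to minimize this rank over $P$. For his two-dimensional Jordan blocks, optimizing over diagonal $P$ gives about twice the maximizing rank. In his random benchmarks, the rank is not minimized. There the maximum usually occurs within a few steps, while the stopping ranks run into the thousands. We ask whether this waste comes from the choice of $P$ or is unavoidable for quadratic Lyapunov functions.

We answer the question for Gaussian system matrices. The dimension tends to infinity first, with the limiting spectral radius $\gamma<1$ fixed. The results are therefore not numerical predictions for the tables of [1], where the dimension is at most 30.

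Related stopping rules appear in [2, 3, 4]. Ossareh and Kolmanovsky [4] optimize theirs numerically in dimension at most 8 and seldom improve on the usual Lyapunov solution. Li and Zhou [5] determine the worst-case ratio between the best quadratic Lyapunov bound and the true peak norm. It is $2(d-1)$ in dimension $d$, and of order $\sqrt d$ under a fixed spectral margin. For random matrices, Zavatone-Veth [6] and, in continuous time, Feng [7] study the spectrum of the usual Lyapunov solution. They do not optimize over Lyapunov matrices.

The closest work is that of Chen, Greenbaum and Trogdon [8], who bound polynomials of a Gaussian matrix $G$ in order to analyze GMRES. On the disc of radius $s>1$ their constant is of order $(s-1)^{-3/2}$, and on the numerical range it is 2. The value 2 is now known for all matrices [9]. They ask whether it can be lowered for $G$, and their experiments suggest $\sqrt2$. We obtain $s/\sqrt{s^2-1}$ for the disc and confirm $\sqrt2$.

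The main contribution is to show that the answer to our question depends on the shape of the initial polytope. For the benchmark simplex of [1], all the waste comes from the choice of $P$ (Theorem 2). For the standard simplex, some waste is unavoidable, and we find its leading term (Theorem 4). We also give an explicit $P$ whose bound on the peak norm is within an absolute constant of the truth, uniformly in $\gamma$ (Theorem 3).

Section 2 states the problem and the facts we use. Section 3 proves the key inequality and the exactness results. Section 4 treats arbitrary polytopes, and Section 5 proves the iterated logarithm law. Section 6 compares these results with the usual Lyapunov solution, and Section 7 concludes. Two technical lemmas are proved in the Appendix.

## 2 Background

### 2.1 Problem Formulation

Let $G$ be a $d\times d$ matrix with independent real $N(0,1/d)$ entries. Fix $\gamma\in(0,1)$ and put
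$$A=\gamma G,\qquad T=\frac1{1-\gamma^2}.$$
Unmarked norms are Euclidean or operator norms, and $\overline{\rm tr}=d^{-1}\operatorname{tr}$. "With high probability" (w.h.p.) refers to $d\to\infty$. The letter $C$ denotes absolute constants.

Let $X^{\rm in}\subset\mathbb R^d$ be a polytope, scaled so that $\max_{x\in X^{\rm in}}\|x\|=1$. Define
$$\nu_k=\max_{x\in X^{\rm in}}\|A^kx\|^2,\qquad \nu_{\rm opt}=\max_{k\in\mathbb N}\nu_k ,$$
and let $k_{\rm opt}$ be the smallest maximizer. Let $\mathcal L_A$ be the set of Hermitian $P\succ0$ with $P-A^\top PA\succ0$. Write $\|x\|_P^2=x^*Px$, let $\|A\|_P$ be the induced norm, and put $\mu(P)=\max_{x\in X^{\rm in}}x^*Px$. Note that $P\in\mathcal L_A$ if and only if $P^{-1}\in\mathcal L_{A^\top}$, since both mean $\|P^{1/2}AP^{-1/2}\|<1$.

For this objective, the final stopping rank of [1] and its optimum are
$$\mathbf K(P)=\min\{j\in\mathbb N:\ \mu(P)\|A\|_P^{2j}<\lambda_{\min}(P)\,\nu_{\rm opt}\},\qquad \mathbf K^*=\min_{P\in\mathcal L_A}\mathbf K(P).$$
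The method computes $\nu_0,\dots,\nu_{\mathbf K(P)-1}$. Since $\lambda_{\min}(P)\nu_j\le\mu(P)\|A\|_P^{2j}$, we always have $\mathbf K^*\ge k_{\rm opt}+1$.

**Problem 1.** Determine $\mathbf K^*$ for large $d$.

A result proved for every $\gamma$ also applies to $A/r$ for $r>\gamma$, with $T$ replaced by $T_r=r^2/(r^2-\gamma^2)$. Membership in $\mathcal L_{A/r}$ means $\|A\|_P<r$.

### 2.2 Running Examples

We call a sequence of polytopes *oblivious* if it is deterministic and has $e^{o(d)}$ vertices. We use three examples, of which the first two are oblivious.

- The *benchmark simplex* of [1] has vertices $d^{-1/2}(-1,\dots,-1)$ and $d^{-1/2}(-1,\dots,-1,1,0,\dots,0)$, with the entry $1$ in any of the $d$ positions.
- The *standard simplex* is the convex hull of $0$ and the canonical basis.
- The *cube* is $d^{-1/2}[-1,1]^d$.

### 2.3 Previous Results on Gaussian Matrices

Let $\mathcal F$ be the Hilbert space whose orthonormal basis consists of the words in two letters $\mathtt a,\mathtt b$. Let $\Omega$ be the empty word and $\omega$ the projection onto it. The operators $\ell_1,\ell_2$ prefix a word with $\mathtt a,\mathtt b$ respectively, so that
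$$\ell_i^*\ell_j=\delta_{ij},\qquad \ell_1\ell_1^*+\ell_2\ell_2^*+\omega=1 .$$
Voiculescu's circular operator [10] is $c=\ell_1+\ell_2^*$. Put $\tau(y)=\langle y\Omega,\Omega\rangle$. We use four known facts.

**(F1)** Almost surely, for every noncommutative polynomial $p$,
$$\|p(G,G^\top)\|\to\|p(c,c^*)\|,\qquad \overline{\rm tr}\,p(G,G^\top)\to\tau(p(c,c^*)).$$
Norm convergence is due to Haagerup and Thorbjørnsen [11] for complex entries and to Schultz [12] for real entries.

**(F2)** $\|c^k\|^2=(k+1)^{k+1}/k^k\le e(k+1)$, see [13].

**(F3)** Almost surely $\liminf\rho(G)\ge1$, by the circular law [14].

**(F4)** Let $O$ be Haar distributed on $SO(d)$, $d\geq 3$. For a fixed matrix $M$ and real unit vectors $x,y$, we have $|\langle MOx,Oy\rangle-\langle x,y\rangle\overline{\rm tr}M|\le\varepsilon\|M\|$ outside an event of probability $Ce^{-\varepsilon^2d/C}$, see [15, Chapter 5].

Fix $r>\gamma$. By (F1) and (F2), some fixed power of $A/r$ has norm at most $1/2$ for large $d$. Hence $r^{-k}\|A^k\|$ is bounded uniformly in $k$ and large $d$. It follows that, uniformly in $k$,
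$$\|A^k\|^2\to\varphi(k),\qquad \varphi(t):=\gamma^{2t}\frac{(t+1)^{t+1}}{t^t},\quad \varphi(0)=1. \tag{1}$$
The function $\varphi$ increases on $[0,T-1]$ and then decreases, and $\varphi(T-1)=T$. Its maximizer $k_\gamma$ over $\mathbb N$ is unique for all but countably many $\gamma$. For an integer $j>T-1$, the choice $r^2=\gamma^2(j+1)/j$ gives
$$r<1,\qquad T_r=j+1,\qquad T_r\,r^{2j}=\varphi(j). \tag{2}$$

The two Gramians and their counterparts on $\mathcal F$ are
$$W_o=\sum_{k\ge0}(A^k)^\top A^k,\quad W_c=\sum_{k\ge0}A^k(A^k)^\top,\quad F=\sum_{k\ge0}\gamma^{2k}c^{*k}c^k,\quad B=\sum_{k\ge0}\gamma^{2k}c^kc^{*k}.$$
By (F2), $1\preceq F,B\preceq eT^2$. By uniform polynomial approximation, (F1) extends to expressions built from these series and from continuous functions of Hermitian elements.

Since $\ell_2^*\ell_1=0$, we have $c^k=\sum_{i+j=k}\ell_1^i\ell_2^{*j}$. Thus $c^k\Omega=\mathtt a^k$ and $c^{*k}c^k\Omega=\sum_{j=0}^k\mathtt b^j\mathtt a^j$, which give
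$$\tau(c^{*j}c^k)=\delta_{jk},\qquad \tau\big((c^{*k}c^k)^2\big)=k+1. \tag{3}$$

The law of $G$ is invariant under orthogonal conjugation. We may therefore rotate a deterministic polytope by an independent Haar matrix without changing the law of the ranks, and we always do so.

**Lemma 1.** *Let $X^{\rm in}$ be oblivious. If $M\succeq0$ depends only on $G$ and has bounded norm as $d\to\infty$, then $\mu(M)-\overline{\rm tr}M\to0$ in probability. In particular, $k_{\rm opt}=0$ and $\nu_{\rm opt}=1$ w.h.p.*

*Proof.* Apply (F4) and a union bound over the vertices, one of which has norm 1. By (3), $\nu_k\to\gamma^{2k}$ for each fixed $k$. Large values of $k$ are controlled by (1). ∎

## 3 The Key Inequality and the Exactness of the Rank Formula

### 3.1 Tools from Operator Theory

Put $E=1-\ell_1\ell_1^*$ and $J=\ell_2\ell_1$. The operator $c$ is block triangular with respect to the projection $E$. This suggests a Lyapunov operator with two scalar diagonal blocks, like the matrices used for the Jordan block in [1].

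**Lemma 2 (Key inequality).** *We have*
$$c^*Ec=E-\omega-JJ^*,\qquad c^*c=1+J+J^*+E-\omega. \tag{4}$$
*Consequently, for all $\theta\ge-1$,*
$$c^*(\theta+E)c\preceq(1+\theta)(\theta+E). \tag{5}$$

*Proof.* Since $E\ell_1=0$, we have $c^*Ec=\ell_2E\ell_2^*$. Both identities now follow from $\ell_2\ell_2^*=E-\omega$. They show that the right side of (5) minus the left side equals $(J-\theta)(J-\theta)^*+(1+\theta)\omega$. ∎

Taking $\theta=1/(T-1)$, we find that $\Pi=1+(T-1)E$ satisfies
$$1\preceq\Pi\preceq T,\qquad \gamma^2c^*\Pi c\preceq\Pi. \tag{6}$$
The operator $\Pi$ is not given as a function of $c$ and $c^*$, so (F1) does not turn it into a matrix. We use a quotient norm instead, as in the similarity theorems of Rota and Paulsen [16, Chapter 9].

**Lemma 3.** *Suppose $\rho(A)<1$. Let $S$ be a contraction on a Hilbert space $\mathcal H$, and let $\mathcal C:\mathcal H\to\mathbb C^d$ be a contraction with $\mathcal CS=A\mathcal C$. For every $\delta>0$ there is $P\in\mathcal L_A$ such that*
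$$I\preceq P\preceq(1+\delta^{-1})\|W_c\|\,I,\qquad \|\mathcal Cf\|_P^2\le(1+\delta)\|f\|^2\quad(f\in\mathcal H).$$

*Proof.* Put $\Sigma=\mathcal C\mathcal C^*+\delta W_c/\|W_c\|$. Since $A\mathcal C\mathcal C^*A^\top=\mathcal CSS^*\mathcal C^*$, we have $\Sigma\in\mathcal L_{A^\top}$. Moreover, $\delta\|W_c\|^{-1}I\preceq\Sigma\preceq(1+\delta)I$ and $\mathcal C^*\Sigma^{-1}\mathcal C\preceq1$. Take $P=(1+\delta)\Sigma^{-1}$. ∎

### 3.2 Sharp Ellipsoids on Subspaces of Bounded Dimension

**Theorem 1.** *Fix $m\ge1$ and $\varepsilon>0$. Almost surely, for all large $d$ and every subspace $V\subset\mathbb C^d$ of dimension at most $m$, there is $P\in\mathcal L_A$ with*
$$P\succeq I,\qquad x^*Px\le(T+\varepsilon)\|x\|^2\quad(x\in V).$$

*Proof.* Fix a realization satisfying (F1). Suppose the statement fails, for infinitely many $d$, on the range of an isometry $U_d:\mathbb C^m\to\mathbb C^d$. Pass to a subsequence along which $U_d^*p(G,G^\top)U_d$ converges for every polynomial $p$. By (F1), the limit defines a unital completely positive map on the unital $C^*$-algebra generated by $c$. By Arveson's extension theorem and Stinespring's theorem [16], this map has the form $U^*\pi(\cdot)U$. Here $\pi$ is a unital representation of the bounded operators on $\mathcal F$, and $U$ is an isometry.

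For $f\in\ell^2(\mathbb N,\mathbb C^m)$ and $\delta>0$, put
$$\mathcal C_df=\sum_kA^kU_df_k,\qquad \mathcal C_\infty f=\sum_k\pi(\gamma c)^kUf_k,$$
$$N(f)^2=\langle\pi(\Pi)\mathcal C_\infty f,\mathcal C_\infty f\rangle+\delta\|f\|^2 .$$
The blocks of $\mathcal C_d^*\mathcal C_d$ converge to those of $\mathcal C_\infty^*\mathcal C_\infty$. They decay geometrically, uniformly in $d$, so the convergence holds in norm. As $\Pi\succeq1$, for large $d$ we have $\|\mathcal C_df\|\le N(f)$ for all $f$.

By (6), the right shift $S$ is a contraction for the Hilbert norm $N$. Also $\mathcal C_dS=A\mathcal C_d$, and $N(v,0,0,\dots)^2\le(T+\delta)\|v\|^2$. Lemma 3 gives $P\in\mathcal L_A$ with $P\succeq I$ and $\|U_dv\|_P^2\le(1+\delta)(T+\delta)\|v\|^2$. For small $\delta$, this is a contradiction. ∎

**Corollary 1.** *Let $s>1$ and $\varepsilon>0$. Almost surely, for all large $d$ and all polynomials $p$,*
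$$\|p(G)\|\le\Big(\frac{s}{\sqrt{s^2-1}}+\varepsilon\Big)\max_{|z|\le s}|p(z)| .$$
*The constant is optimal when $s^2=1+1/k$ for an integer $k\ge1$. If the disc is replaced by the numerical range of $G$, the best constant tends almost surely to $\sqrt2$.*

*Proof.* Given $x$, apply Theorem 1 with $\gamma=1/s$ and $V=\mathbb Cx$. Von Neumann's inequality in the norm $\|\cdot\|_P$ gives
$$\|p(G)x\|\le\|p(G)x\|_P\le\max_{|z|\le s}|p(z)|\,\|x\|_P .$$
Optimality follows from (F2) with $p(z)=z^k$.

Each $\operatorname{Re}(zc)$ with $|z|=1$ is semicircular with spectrum $[-\sqrt2,\sqrt2]$. By (F1), the numerical range therefore converges to the disc of radius $\sqrt2$, as in [17]. Being convex, it eventually contains each smaller concentric disc. Letting $s\uparrow\sqrt2$ gives the upper bound, and $p(z)=z$ gives the lower bound. ∎

Only (F1) and (F2) were used, so the corollary also holds for complex Gaussian entries, the setting of [8].

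### 3.3 Exactness of the Optimized Rank

**Theorem 2.**

1. *Suppose $k_\gamma$ is unique, and fix $m$. Almost surely, the following holds for all large $d$. If $X^{\rm in}$ spans at most $m$ dimensions and contains a unit vector maximizing $\max_k\|A^kx\|$ over the sphere, then $k_{\rm opt}=k_\gamma$ and $\mathbf K^*=k_{\rm opt}+1$.*
2. *For the benchmark simplex and every $\gamma$, w.h.p. $k_{\rm opt}=0$ and $\mathbf K^*=1$.*

*Proof.* (*1*) By (1), $k_\gamma$ is the only maximizer of $\|A^k\|$ for large $d$. Thus $k_{\rm opt}=k_\gamma$ and $\nu_{\rm opt}=\|A^{k_\gamma}\|^2\to\varphi(k_\gamma)$. Let $j=k_\gamma+1$. Since $\varphi(j)<\varphi(k_\gamma)$, we have $j>T-1$. Take $r$ as in (2) and apply Theorem 1 to $A/r$ and the span of $X^{\rm in}$. For small $\varepsilon$, the resulting $P\succeq I$ satisfies
$$\mu(P)\|A\|_P^{2j}\le(T_r+\varepsilon)r^{2j}\le\varphi(j)+\varepsilon<\nu_{\rm opt}.$$

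(*2*) Divide the coordinates into $m$ consecutive blocks of length at most $\lceil d/m\rceil$. Let $V$ be the space of vectors that are constant on each block. Setting one suitable block of a vertex to zero gives a vector of $V$. That vector has norm at most 1 and lies within distance $\sqrt{2/m}$ of the vertex. Rotate $V$ together with the simplex, and let $U_d$ be an isometry onto it.

Fix $r\in(\gamma,1)$ and put $\mathcal C_df=\sum_k(A/r)^kU_df_k$. By (F4) and (3), $\mathcal C_d^*\mathcal C_d$ converges in norm, in probability, to the block diagonal operator with blocks $(\gamma/r)^{2k}I_m$. Hence $\|\mathcal C_d\|^2\le1+\delta$ w.h.p.

Apply Lemma 3 to $A/r$ and $\mathcal C_d/\sqrt{1+\delta}$. We obtain $P$ with $\|A\|_P<r$, with $\|x\|_P\le(1+\delta)\|x\|$ on $V$, and with $I\preceq P\preceq bI$. The constant $b$ depends on $\gamma,r,\delta$, but not on $m$ or $d$. Therefore
$$\sqrt{\mu(P)}\le1+\delta+\sqrt{2b/m}.$$
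Choose $\delta$, and then $m$, so that the right side is less than $1/r$. Then $\mu(P)\|A\|_P^2<1\le\nu_{\rm opt}$, so $\mathbf K(P)=1$. ∎

## 4 On the Computation of a Lyapunov Matrix for Arbitrary Polytopes

Every $P\in\mathcal L_A$ has condition number $\kappa(P)\ge\max_k\|A^k\|^2$. This lower bound tends to $\varphi(k_\gamma)$, which is asymptotic to $T$ as $\gamma\to1$. We show that this order is attained by the metric of Moore's balanced realization [18],
$$P_{\rm bal}=W_c^{-1/2}\big(W_c^{1/2}W_oW_c^{1/2}\big)^{1/2}W_c^{-1/2}.$$
It is the unique positive definite solution of $PW_cP=W_o$, and computing it requires no semidefinite program. The following lemma is proved in the Appendix.

**Lemma 4.** *For $0<u\le T$, we have $F+4u^3B^{-1}\succeq 3u/8$.*

**Theorem 3.** *Almost surely, for all large $d$, $P_{\rm bal}\in\mathcal L_A$ and $\kappa(P_{\rm bal})\le100T$. Consequently, for each fixed integer $j>T-1$ and all large $d$, every polytope with $\nu_{\rm opt}>100\varphi(j)$ satisfies $\mathbf K^*\le j$.*

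*Proof.* The identity $y^{-1/2}=\pi^{-1}\int_0^\infty(y+\sigma)^{-1}\sigma^{-1/2}d\sigma$, with $\sigma=4u^3$, gives
$$P_{\rm bal}^{-1}=\frac6\pi\int_0^\infty\big(W_o+4u^3W_c^{-1}\big)^{-1}\sqrt u\,du. \tag{7}$$
Both $W_o$ and $W_c^{-1}$ lie in $\mathcal L_A$. So the integrand and the integral lie in $\mathcal L_{A^\top}$, and $P_{\rm bal}\in\mathcal L_A$.

Define $P_\infty$ by the same formula with $F,B$ in place of $W_o,W_c$. In (7), use Lemma 4 for $u\le T/2$ and $B\preceq eT^2$ for $u>T/2$:
$$\|P_\infty^{-1}\|\le\frac6\pi\Big(\int_0^{T/2}\frac{8\,du}{3\sqrt u}+\int_{T/2}^\infty\frac{eT^2\,du}{4u^{5/2}}\Big)=\frac{\sqrt2\,(16+2e)}{\pi}\sqrt T<10\sqrt T .$$
The unitary that exchanges $\mathtt a$ and $\mathtt b$ carries $c$ to $c^*$. It exchanges $F$ and $B$, so it carries $P_\infty$ to $P_\infty^{-1}$. Hence $\kappa(P_\infty)<100T$, and (F1) gives the first claim.

For the second, take the balanced metric $P$ of $A/r$, with $r$ as in (2). Then $\kappa(P)\|A\|_P^{2j}\le100\varphi(j)$, and $\mu(P)\le\|P\|$. ∎

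**Example 1.** For the cube and all sufficiently large $T$, w.h.p.
$$T/4\le k_{\rm opt}<\mathbf K^*\le9T .$$
Indeed, in the coordinates of the rotated cube, a top right singular vector $v$ of $A^{k_\gamma}$ is uniform on the sphere. Hence
$$\nu_{\rm opt}\ge\|A^{k_\gamma}\|^2\,\|v\|_1^2/d\to(2/\pi)\varphi(k_\gamma).$$
As $T\to\infty$, $\varphi(xT)/T\to xe^{1-x}$ locally uniformly in $x>0$. So $\nu_{\rm opt}>0.6T$ w.h.p. The claim follows from (1), Theorem 3 and the inequalities $e^{3/4}/4<0.53$ and $900e^{-8}<0.31$. ∎

## 5 The Iterated Logarithm Law

The two simplices have the same number of vertices, and both have $k_{\rm opt}=0$. Their optimal ranks are nevertheless very different.

**Theorem 4.** *Let $T$ be sufficiently large. For every oblivious polytope, w.h.p.*
$$\mathbf K^*\le T(\ln\ln T+\ln\ln\ln T+C).$$
*For the standard simplex, w.h.p. $\mathbf K^*\ge T(\ln\ln T-C)$.*

By Lemma 1, the task is to estimate the least trace of a Lyapunov matrix $P\succeq I$. We do this first.

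### 5.1 A Lower Bound on the Trace

**Proposition 1.** *Almost surely, for all large $d$, every $P\in\mathcal L_A$ with $P\succeq I$ satisfies $\overline{\rm tr}P\ge(\ln T)/82$.*

*Proof.* Let $1\le n\le T$ be an integer and put $Y=(G^{n-1})^\top G^{n-1}$. Let $\beta$ be the fraction of eigenvalues of $Y$ exceeding $n/2$. Then
$$\overline{\rm tr}\,Y^2\le\tfrac n2\,\overline{\rm tr}\,Y+\beta\|Y\|^2 .$$
By (F1), (F2) and (3), $\beta\ge(2e^2n)^{-1}-o(1)>(15n)^{-1}$ for large $d$.

Now $P\succeq\gamma^{2(n-1)}Y\succeq Y/e$. By the min-max principle, at least a fraction $(15n)^{-1}$ of the eigenvalues of $P$ exceed $n/(2e)$. Integrating the tail of the eigenvalue distribution gives
$$\overline{\rm tr}P\ge\sum_{n\le T}\frac1{30en}\ge\frac{\ln T}{82}. \qquad∎$$

### 5.2 An Upper Bound on the Trace

Below, $dz$ is normalized Lebesgue measure on the unit circle. Put $R(z)=(I-\bar zA)^{-1}$ and $n=\lfloor\log_2T\rfloor$. For $1\le j\le n$, let $p_j(z)$ be the spectral projection of $R(z)R(z)^*$ on $[8^j,\infty)$. Put $p_0=I$ and $p_{n+1}=0$. These levels reflect the exponent $3/2$ in the resolvent asymptotics of Haagerup, Kemp and Speicher [19].

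The next lemma, proved in the Appendix, says that these projections have small rank and are nearly orthogonal at different frequencies.

**Lemma 5.** *Let $T\ge2$. Almost surely, for all large $d$ and $0\le j\le n$,*
$$\sup_z\operatorname{rank}p_j(z)\le\frac{Cd}{4^j},\qquad \Big\|\int p_j\,dz\Big\|\le\frac C{2^j},\qquad \iint\|p_j(z)p_j(z')\|\,dz\,dz'\le\frac{C(j+1)}{2^j}.$$

**Proposition 2.** *Let $T$ be sufficiently large. Almost surely, for all large $d$, there is $P\in\mathcal L_A$ with $I\preceq P\preceq2\|W_c\|I$ and $\overline{\rm tr}P\le C\ln T\,\ln\ln T$.*

*Proof.* We use the Cauchy–Schwarz inequality for the Hilbert–Schmidt norm,
$$\Big\|\int MN\,dz\Big\|_{\rm HS}^2\le\Big\|\int MM^*dz\Big\|\int\|N\|_{\rm HS}^2\,dz. \tag{8}$$

*Step 1: almost orthogonality.* Write $R=\sum_{j=0}^nR_j$ with $R_j=(p_j-p_{j+1})R$. Then $\|R_j\|\le C2^{3j/2}$. For $j<n$ this holds by definition. For $j=n$ it follows from $\|R\|\le\sum_k\|A^k\|\le CT^{3/2}$, a consequence of (F1) and (F2).

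Let $U(z)$ be a continuous unitary-valued function, and put $Z_j=\int R_jU\,dz$. Since $R_j=p_jR_j$, inequality (8) and Lemma 5 give
$$\|Z_j\|_{\rm HS}^2\le C\,2^{-j}\cdot 8^j\cdot d\,4^{-j}=Cd .$$
For $i<j$, the matrix $R_i(z)^*R_j(z')=R_i(z)^*p_i(z)p_i(z')R_j(z')$ has rank at most $Cd4^{-j}$. Bounding a trace by rank times norm, we get
$$|\operatorname{tr}Z_i^*Z_j|\le Cd\,4^{-j}\,2^{3(i+j)/2}\,(i+1)2^{-i}\le Cd\,(n+1)2^{-(j-i)/2}.$$
Combining the two bounds,
$$\Big\|\int RU\,dz\Big\|_{\rm HS}^2\le Cd\sum_{i,j=0}^n\min\{1,(n+1)2^{-|i-j|/2}\}\le Cd\,n\ln n=:\Lambda^2. \tag{9}$$

*Step 2: change of density.* Let $D\succ0$ have trace 1, and choose $U$ from the polar decomposition of $D^{1/2}R$. By (9),
$$\int\operatorname{tr}(R^*DR)^{1/2}dz=\operatorname{tr}\Big(D^{1/2}\int RU\,dz\Big)\le\Lambda .$$
By continuity, the bound on the left side extends to $D\succeq0$.

Put $\eta=\Lambda/d$ and $h(z)=(R^*DR+\eta^2I)^{1/2}$. Choose $D\succeq0$ of trace 1 to maximize $\int\operatorname{tr}h\,dz$. The maximum is at most $\Lambda+d\eta=2\Lambda$. The gradient with respect to $D$ is $\Gamma/2$, where $\Gamma=\int Rh^{-1}R^*dz$. First-order optimality gives
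$$\|\Gamma\|\le\operatorname{tr}\Gamma D=\int\operatorname{tr}\big(h^{-1}(h^2-\eta^2I)\big)dz\le2\Lambda .$$

*Step 3: the Lyapunov matrix.* Equip the Hardy space $H^2(\mathbb C^d)$ with the squared norm $2\Lambda\int f^*hf\,dz$. Multiplication by $z$ is an isometry $S$. The map
$$\mathcal Cf=\int Rf\,dz=\sum_{k\ge0}A^k\hat f(k)$$
satisfies $\mathcal CS=A\mathcal C$. It is a contraction by (8) with $M=Rh^{-1/2}$, and it sends the constant function $x$ to $x$. Lemma 3 with $\delta=1$ gives $P\in\mathcal L_A$ with $I\preceq P\preceq2\|W_c\|I$ and $P\preceq4\Lambda\int h\,dz$. Thus $\operatorname{tr}P\le8\Lambda^2$. ∎

*Proof of Theorem 4.* By Lemma 1, $\nu_{\rm opt}=1$ w.h.p. Take $r^2=T/(T+1)$, so that $T_r=T^2$. Proposition 2 for $A/r$ and Lemma 1 give, w.h.p., a matrix $P\succeq I$ with $\|A\|_P<r$ and $\mu(P)\le C\ln T\ln\ln T$. Since $-\ln r^2\ge1/(T+1)$,
$$\mathbf K(P)\le(T+1)\ln(C\ln T\,\ln\ln T)+1 .$$

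For the standard simplex, let $P\in\mathcal L_A$ be normalized by $\lambda_{\min}(P)=1$. The nonzero vertices form an orthonormal basis, so $\mu(P)\ge\overline{\rm tr}P\ge(\ln T)/82$. Since $-\ln\gamma^2<1/(T-1)$, fact (F3) gives
$$-2\ln\|A\|_P\le-2\ln\rho(A)\le\frac1{T-1}$$
for large $d$. Hence $\mathbf K(P)\ge(T-1)\ln((\ln T)/82)$. ∎

## 6 Comparison with the Usual Lyapunov Solution

The five practical semidefinite programs of [1] minimize nondecreasing functions of $P$ subject to $P-A^\top PA\succeq\varepsilon I$. Every feasible matrix dominates $\varepsilon W_o$. So $\varepsilon W_o$ is an optimal solution of all five, although not necessarily the only one.

**Proposition 3.** *For every oblivious polytope, w.h.p.*
$$(T^2-1)\ln T\le\mathbf K(W_o)\le eT^2\ln T+1 .$$

*Proof.* From $W_o=I+A^\top W_oA$ we get $\|A\|_{W_o}^2=1-1/\|W_o\|$. We also get $\lambda_{\min}(W_o)\to1$, because the least singular value of $G$ tends to 0. Lemma 1 and (3) give $\mu(W_o)\to T$.

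For $k\le N$ we have $\|c^k\mathtt b^N\|^2=k+1$. Letting $N\to\infty$ shows that $\|F\|\ge T^2$. Thus $\|W_o\|\to w$ for some $w\in[T^2,eT^2]$. The claim follows from $w-1<-1/\ln(1-1/w)<w$. ∎

The table summarizes the two oblivious examples. The asymptotic entries refer to $d\to\infty$ followed by $T\to\infty$.

| Initial polytope | $k_{\rm opt}$ | $\mathbf K^*$ | $\mathbf K(W_o)$ |
|---|---|---|---|
| Benchmark simplex | $0$ | $1$ | $\Theta(T^2\ln T)$ |
| Standard simplex | $0$ | $(1+o(1))\,T\ln\ln T$ | $\Theta(T^2\ln T)$ |

For instance, at $\gamma=0.99$ and in large dimension, $W_o$ requires more than 9800 quadratic programs on the benchmark simplex, whereas an optimal matrix requires one.

## 7 Conclusion and Future Works

On a large Gaussian system, the optimized rank formula wastes no quadratic program on the benchmark simplex. For all but countably many $\gamma$, the same holds on low-dimensional polytopes through a most amplified vector. On the cube, the formula loses at most a constant factor as $\gamma\to1$. Among oblivious polytopes, the standard simplex is asymptotically the worst, with rank $(1+o(1))T\ln\ln T$.

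Our matrices can be normalized so that $P\succeq I$, and they can then be used in the formula of [1] for any quadratic objective. Exactness and the lower bounds are proved only for the squared norm. We have not determined the best constant in Theorem 3, nor whether the factor $\ln\ln T$ in Proposition 2 can be removed. The regime in which $1-\gamma$ shrinks with $d$ also remains open.

## Appendix

### Proof of Lemma 4

Replacing $\theta$ by $-\theta$ in (5) gives
$$c^*(E-\theta)c\preceq(1-\theta)(E-\theta)\qquad(0<\theta\le1). \tag{10}$$

*A lower bound on $F$.* Iterating (10), we get
$$\theta c^{*k}c^k\succeq c^{*k}(\theta-E)c^k\succeq(1-\theta)^k(\theta-E).$$
Summing with weights $\gamma^{2k}$ gives $\theta-E\preceq\theta(1-\gamma^2+\gamma^2\theta)F$. For $\theta\ge1/T$, the right side is at most $2\theta^2F$. Hence
$$F\succeq\frac u2-\frac{u^2}2E\qquad(1\le u\le T). \tag{11}$$

*A lower bound on $B^{-1}$.* Let $B_N=\sum_{k\le N}c^kc^{*k}$. We prove by induction on $N$ that
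$$B_N^{-1}\succeq\frac1{2t}\Big(E-\frac1t\Big)\qquad\text{for all }t>1. \tag{12}$$
The case $N=0$ is clear. Given $x$, put $g=B_{N+1}^{-1}x$, $y=B_Nc^*g$ and $v=cy$. Since $B_{N+1}=1+cB_Nc^*$,
$$x=g+v,\qquad \langle B_{N+1}^{-1}x,x\rangle=\|g\|^2+\langle B_N^{-1}y,y\rangle .$$
Put $s=t+\frac12+\frac1t$, $b=2s(s-1)$ and $E'=1-E$. The induction hypothesis at $s$, followed by (10) with $\theta=1/s$, gives
$$\langle B_N^{-1}y,y\rangle\ge\frac{\langle(E-1/s)v,v\rangle}{2(s-1)}=\frac{\|Ev\|^2}{2s}-\frac{\|E'v\|^2}{b}.$$
By the Cauchy–Schwarz inequality,
$$\frac{\|Ex\|^2}{2s+1}\le\|Eg\|^2+\frac{\|Ev\|^2}{2s},\qquad \frac{\|E'v\|^2}{b}\le\|E'g\|^2+\frac{\|E'x\|^2}{b-1}.$$
Moreover, $(2s+1)(t-1)=2t^2-2/t$ and $b-1\ge2t^2$. Therefore
$$\langle B_{N+1}^{-1}x,x\rangle\ge\frac{\|Ex\|^2}{2s+1}-\frac{\|E'x\|^2}{b-1}\ge\frac{(t-1)\|Ex\|^2-\|E'x\|^2}{2t^2},$$
which is (12) for $N+1$. The partial sums of $B$ are dominated by the $B_N$, so (12) also holds for $B$.

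For $1\le u\le T$, taking $t=4u$ gives $4u^3B^{-1}\succeq\frac{u^2}2E-\frac u8$. Adding (11) proves the lemma in this range. For $u<1$, it follows from $F\succeq1$. ∎

### Proof of Lemma 5

The case $j=0$ is trivial. Let $L=2^j\le T$ with $j\ge1$.

*Approximate eigenvectors in $\mathcal F$.* Let $|z|=1$, and let $\xi$ be a unit vector with $\|(z-\gamma c)\xi\|\le2L^{-3/2}$. Put
$$\alpha=\sqrt L\,\|E\xi\|,\qquad \Delta^2=\|J^*\xi\|^2+|\langle\xi,\Omega\rangle|^2 .$$
The first identity in (4) gives $\Delta\le1$ and
$$\Delta^2=\|E\xi\|^2-\|Ec\xi\|^2\le\|E\xi\|^2-\|\gamma Ec\xi\|^2\le4L^{-3/2}\|E\xi\|=4\alpha/L^2 .$$
Since $\gamma^{-2}\le1+2/L$, we have $\|c\xi\|^2\le(1+2/L)^3\le1+26/L$. The second identity in (4) then gives $\|E\xi\|^2\le26/L+3\Delta$. Thus $\alpha^2\le26+6\sqrt\alpha$, so $\alpha\le7$ and $\Delta\le6/L$.

Finally, $\ell_1^*c=1+J^*$, so $\|(1-z\ell_1^*)\xi\|\le(1-\gamma)+\Delta+2L^{-3/2}$. We have proved
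$$\|E\xi\|\le\frac7{\sqrt L},\qquad|\langle\xi,\Omega\rangle|\le\frac6L,\qquad\|(1-z\ell_1^*)\xi\|\le\frac9L. \tag{13}$$

*The three estimates in $\mathcal F$.* Let $\psi:[0,\infty)\to[0,1]$ be continuous, equal to 1 on $[0,1]$ and to 0 on $[4,\infty)$. Put
$$\chi(z)=\psi\big(L^3(z-\gamma c)^*(z-\gamma c)\big).$$
Every unit vector in the range of $\chi(z)$ satisfies (13). The middle bound in (13) gives $\tau(\chi(z)^2)=\|\chi(z)\Omega\|^2\le36/L^2$.

With $\beta=1-1/L$, the last bound in (13) gives $\|(1-\beta z\ell_1^*)\chi(z)\|\le10/L$. Hence
$$\int\chi(z)^2dz\preceq\frac{100}{L^2}\int(1-\beta z\ell_1^*)^{-1}(1-\beta\bar z\ell_1)^{-1}dz=\frac{100}{L^2}\sum_{k\ge0}\beta^{2k}\le\frac{100}L .$$

If $\xi,\xi'$ are unit vectors in the ranges of $\chi(z),\chi(z')$, then (13) gives
$$\langle\xi,\xi'\rangle=\langle\ell_1^*\xi,\ell_1^*\xi'\rangle+\langle E\xi,E\xi'\rangle=\langle\bar z\xi,\bar z'\xi'\rangle+O(1/L).$$
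So $\|\chi(z)\chi(z')\|\le\min\{1,C/(L|z-z'|)\}$. The double integral of this bound is at most $C(j+1)/L$.

*Transfer to matrices.* Define $\chi_d(z)$ in the same way from $A$. It is approximated by polynomials in $(z-A)^*(z-A)$, uniformly in $z$ and large $d$. By (F1), the three estimates hold for $\chi_d$ when $d$ is large, with $\overline{\rm tr}$ in place of $\tau$ and with larger absolute constants. Since $RR^*=((z-A)^*(z-A))^{-1}$, we have $p_j=p_j\chi_d=\chi_dp_j$ and $p_j\preceq\chi_d^2$. The lemma follows. ∎
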